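# Dynamic Pricing and Learning with Finite Inventories under Competition: Two Thirds of the Cartel Markup

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist with perishable stock can learn her demand function without experimenting, because inventory fluctuations keep changing her price. We determine what this endogenous learning does in a market. Sellers of substitutes face linear demand. Each fits a demand curve that omits her rivals, by least squares on her own data, and uses it to order and price her stock. No seller experiments, communicates, or observes a rival's price.

We prove that, if selling seasons are long enough, the estimates converge almost surely to a deterministic limit that does not depend on the initial beliefs. In every such market the limiting markups average more than 2/3 of the cartel markups. With independent demand shocks, every price exceeds its Cournot level. In symmetric markets the sellers earn more than 8/9 of the cartel profit, however many they are and however close their products. Both constants are best possible. The inequality behind them also restricts the long-run outcomes of a unit-demand model with stock-outs, nonlinear demand, maximum likelihood estimation and exact dynamic programming.

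*Key words:* dynamic pricing; certainty equivalent control; misspecified learning; algorithmic collusion

## 1. Introduction

### 1.1. Introduction and Motivation

Den Boer and Zwart (2015) showed that finite inventories make certainty equivalent pricing work. The optimal price depends on the remaining stock and the remaining time, so it varies during a selling season, and this variation identifies the demand parameters. They call the property *endogenous learning*. Their seller is a monopolist, and their motivating example is a hotel.

Most hotels have competitors, and revenue management models often leave the competitors out (Cooper et al. 2015). What happens when every seller in a market relies on endogenous learning?

There is a reason to expect a competitive outcome. Each seller's price variation originates in her own demand shocks. If the shocks are independent, they resemble independent price experiments, and such experiments lead to Nash prices (Light and Wang 2026, Wu and Zeevi 2026). Since sellers commit to stock before they set prices, one might instead expect the Cournot outcome (Kreps and Scheinkman 1983). Under either prediction, markups vanish when there are many sellers of close substitutes.

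We show that both predictions fail. A seller with excess stock cuts her price and thereby passes part of the excess to her rivals, who then cut theirs. Imbalances between sellers disappear quickly, whereas an imbalance of the whole market persists and moves all prices more and more as the deadline approaches. If the sellers believe demand to be more than twice as price-sensitive as market demand, these common movements dominate their data, and they revise their beliefs. Learning therefore cannot stop until the perceived sensitivity is within a factor two of the sensitivity that a cartel would use.

### 1.2. Contributions

We consider any number of asymmetric sellers with linear demand and an arbitrary positive definite shock covariance.

* **A unique long-run outcome.** For long seasons, beliefs agree with the data they generate exactly when the solution of a Lyapunov equation has a prescribed diagonal. This condition has one solution (Theorem 1).
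* **Global convergence.** For every sufficiently large, fixed season length, the stochastic learning process converges almost surely from all initial beliefs (Theorem 2).
* **Sharp bounds that do not depend on market structure.** The limit has more than 2/3 of the cartel markup on average. It lies above Cournot when shocks are uncorrelated, and yields more than 8/9 of the cartel profit in symmetric markets (Theorem 3).
* **The same factor two with stock-outs and nonlinear demand.** It persists when each seller uses the unit-demand model, estimator and dynamic program of den Boer and Zwart (Theorem 4).

The required season length depends on the market. Proposition 1 shows that, in symmetric markets, the markup erodes with the ratio of the logarithms of the number of sellers and the season length.

### 1.3. Literature

Learning with demand models that omit rivals goes back to Kirman (1975). For a duopoly without inventories, Cooper et al. (2015) find that least-squares pricing can settle at a continuum of outcomes, including the Nash and cooperative prices. Hansen et al. (2021) show how correlated experiments bias the perceived price sensitivity and raise prices. Cho and Williams (2024) obtain recurrent episodes of near-collusive pricing in a duopoly.

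Three recent papers, all without inventories, are closest to ours. Light and Wang (2026) prove convergence to a conjectural-variations equilibrium determined by the correlation of the sellers' experiments; independent experiments give Nash prices. Wu and Zeevi (2026) obtain Nash prices under persistent exploration and path-dependent limits under vanishing exploration, and conclude that ignoring rivals does not robustly lead to collusive prices. Baek et al. (2026) show that price correlation can arise from myopic updating itself. In a fluid limit of a symmetric market, they prove that prices are supra-competitive when the initial prices lie in certain cones, at a level that depends on those prices.

Our mechanism is also an omitted-variable bias. The difference is that inventories regenerate the correlation in every season and determine its size. As a result the limit is unique, is reached from every starting point, and stays close to the cartel outcome. We know of no earlier result with these properties.

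With finite inventories, Gallego and Hu (2014) study equilibria under known demand, and Friedrich et al. (2024) observe collusion in simulations of reinforcement learning. Our pricing rule is the standard re-solving of the deterministic problem of Gallego and van Ryzin (1994); see Jasin (2014). Our limit is self-confirming in the spirit of Esponda and Pouzo (2016).

The proofs use the ODE method (Ljung 1977, Benaïm 1999) and a Lyapunov function of Lotka–Volterra type (Hofbauer and Sigmund 1998). The eigenvalue threshold 1/2 that produces the factor two is familiar from urn models (Freedman 1965).

### 1.4. Organization

Section 2 describes the market and Section 3 states the main results. Section 4 solves a symmetric example. Section 5 treats another estimator and the unit-demand model, and lists what remains open. The proofs follow the references.

**Notation.** We write $A\prec A'$ if $A'-A$ is positive definite, $\rho(A)$ for the spectral radius, and $L_S=\sum_{\tau=1}^S1/\tau$. Vector inequalities are componentwise. The letter $K$ denotes positive constants that do not depend on $S$ and may change from line to line.

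## 2. Model Primitives

### 2.1. Model Formulation

There are $N\ge2$ sellers. A selling season has $S\ge2$ periods, indexed by the number of periods left, $\tau=S,\dots,1$. Before the season, seller $i$ orders stock $c_{i,S}$ at unit cost $w_i>0$. In period $\tau$ she posts a price $p_{i,\tau}$ and observes her own demand $d_{i,\tau}$. Inventories follow $c_{\tau-1}=c_\tau-d_\tau$. A positive final inventory perishes, and a negative one represents overbooking.

Until Section 5.2, prices and quantities are real numbers without sign constraints; see Remark 1.

### 2.2. Demand Distribution

Demand is
$$d_\tau=a-Bp_\tau+\varepsilon_\tau .$$
The shock vectors are i.i.d. over periods and seasons, bounded, and have mean zero and covariance $\Omega\succ0$.

The matrix $B$ is symmetric, positive definite and irreducible, with nonpositive off-diagonal entries. This is the usual model of substitutes derived from quadratic utility (Singh and Vives 1984). Such a matrix has an inverse with strictly positive entries. We assume that demand at marginal cost, $q^0=a-Bw$, is positive.

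Seller $i$ does not know this model. She believes that her mean demand is $\alpha_i-u_ip_i$. For a vector of perceived slopes $u>0$ we write
$$\theta_i=1/u_i,\qquad U=\operatorname{diag}(u),\qquad \Theta=U^{-1},\qquad G=B\Theta .$$
The matrix $G$ converts intended changes in sales into actual changes. It is similar to $B^{1/2}\Theta B^{1/2}$, so its eigenvalues $g_1\le\dots\le g_N$ are positive and nonincreasing in each $u_i$.

### 2.3. Full-information Benchmarks

Markups $\mu=p-w$ give mean demand $q=q^0-B\mu$, profits $\mu_iq_i$, and consumer surplus $\frac12q^TB^{-1}q$. Sellers who predict their sales correctly and perceive slopes $u$ satisfy the first-order conditions $q=U\mu$. Their markups and quantities are therefore
$$\mu(u)=(B+U)^{-1}q^0,\qquad q(u)=U\mu(u). \tag{1}$$
The Bertrand equilibrium is (1) with $u_i=B_{ii}$. The Cournot equilibrium is (1) with $u_i=1/(B^{-1})_{ii}$. A cartel maximizes total profit and sets $\mu^{\rm cartel}=\frac12B^{-1}q^0$.

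### 2.4. Parameter Estimation

Estimates are revised after each *round* of two seasons. Let $\Delta p_{i,\tau}^{j}$ and $\Delta d_{i,\tau}^{j}$ be the differences in price and demand between period $\tau$ of the two seasons of round $j$. After $k$ rounds seller $i$ computes
$$M_{i,k}=-\frac1{2kL_S}\sum_{j\le k}\sum_{\tau}\Delta p^j_{i,\tau}\Delta d^j_{i,\tau},\qquad D_{i,k}=\frac1{2kL_S}\sum_{j\le k}\sum_\tau(\Delta p^j_{i,\tau})^2,$$
and sets
$$u_{i,k}=\operatorname{proj}_{[u_l,u_h]}(M_{i,k}/D_{i,k}),\qquad \alpha_{i,k}=\bar d_{i,k}+u_{i,k}\bar p_{i,k}. \tag{2}$$
Here $0<u_l<u_h$ are fixed bounds, and bars denote averages over all past periods. If $D_{i,k}=0$ she keeps her previous slope.

The slope in (2) is the least-squares slope when each period of each round has its own intercept. It is thus a natural choice for a seller who allows for a booking curve or a drifting market. For a monopolist it is consistent. Section 5.1 considers ordinary least squares.

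## 3. Main Result: Endogenous Learning under Competition

### 3.1. Pricing Strategy

Each seller acts as if her estimates were correct and demand were deterministic.

> **Strategy $\Phi$ for seller $i$**
>
> *Initialization:* Choose any $\alpha_i\in\mathbb R$ and $u_i\in[u_l,u_h]$.
>
> *Ordering:* Before each season, order $Sq_i$ units, where $q_i=(\alpha_i-u_iw_i)/2$ maximizes estimated profit per period.
>
> *Pricing:* With $c$ units and $\tau$ periods left, post $p=(\alpha_i-c/\tau)/u_i$, the price estimated to clear the stock.
>
> *Estimation:* After each round, update $(\alpha_i,u_i)$ by (2).

### 3.2. Endogenous Price Dispersion

During a season the inventories satisfy
$$c_{\tau-1}=(I-G/\tau)c_\tau-(a-G\alpha)-\varepsilon_\tau . \tag{3}$$
The matrix
$$Q=Q_S(u)=\sum_{\tau=1}^S\operatorname{Cov}(c_\tau/\tau)$$
depends on the beliefs only through $u$. Seller $i$ has price dispersion $\theta_i^2Q_{ii}$, and data generated at beliefs $u$ show her the slope
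$$u_i\,(GQ)_{ii}/Q_{ii}. \tag{4}$$

The growth of $Q_S$ changes at the boundary of
$$\mathcal U=\{u>0: U\prec2B\}=\{u>0:g_1>1/2\}.$$
For $u\in\mathcal U$, let $\Sigma=\Sigma(u)\succ0$ be the unique solution of the Lyapunov equation
$$G\Sigma+\Sigma G^T-\Sigma=\Omega. \tag{5}$$

**Theorem 1.**

*(i) If $u\in\mathcal U$, then $Q_S(u)=L_S\Sigma(u)+O(1)$ as $S\to\infty$. If $g_1<1/2$, then $\operatorname{tr}Q_S(u)\ge S^{1-2g_1-o(1)}$.*

*(ii) There is exactly one $u^*\in\mathcal U$ such that*
$$\Sigma_{ii}(u^*)=\Omega_{ii},\qquad i=1,\dots,N. \tag{6}$$

Logarithmic dispersion agrees with the simulations for a monopolist in Section 4.4 of den Boer and Zwart (2015). By (5), the slope (4) tends to $u_i(\Sigma_{ii}+\Omega_{ii})/(2\Sigma_{ii})$ on $\mathcal U$. Condition (6) therefore says that the data confirm every seller's belief.

The proof of (ii) couples two markets with different beliefs and the same shocks. The coupling shows that $\theta\mapsto-(\Sigma_{ii})_i$ is a strictly monotone operator.

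### 3.3. Convergence

**Theorem 2.** *Suppose $u_l<u_i^*<u_h$ for all $i$. There is an $S_0=S_0(B,\Omega,u_l,u_h)$ such that for each $S\ge S_0$ there is a deterministic $u^S\in\mathcal U$ with the following property. If all sellers use $\Phi$, then from any initial estimates, almost surely as $k\to\infty$:*

* *the slope estimates converge to $u^S$;*
* *the orders per period and the average demands converge to $q(u^S)$;*
* *the opening prices and the average prices converge to $w+\mu(u^S)$.*

*Moreover, $u^S=u^*+O(1/\log S)$.*

The proof has two main ideas. Outside $\mathcal U$ and near its boundary, market-wide price movements dominate, and all perceived slopes fall. Inside $\mathcal U$, the sum of squares explained by a seller's regression tends to a constant that does not depend on anyone's beliefs. This conservation law and the monotonicity from Theorem 1 yield a Lyapunov function.

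**Remark 1.** Neither $S_0$ nor $u^S$ changes when all shocks are multiplied by a positive constant. In the limit, $c_\tau-\tau q(u^S)$ is a linear function of the current season's shocks. Hence, if the shocks are small enough for the given $S$, then from some round on all markups, all demands, and all inventories $c_S,\dots,c_1$ are positive. The long-run average of $(p_i-w_i)d_i$ is $\mu_iq_i-\theta_i(GQ)_{ii}/S=\mu_iq_i+O(\log S/S)$, so we measure profit by $\mu_iq_i$.

### 3.4. Lower Bounds on Markups and Profits

Call the market *symmetric* if $B$, $\Omega$ and $q^0$ are invariant under a transitive group of permutations of the sellers. This includes uniform substitution and competition on a circle.

**Theorem 3.** *Let $\mu=\mu(u)$, where $u=u^*$, or $u=u^S$ with $S$ sufficiently large.*

*(i) In every market,*
$$\sum_iq_i^0\mu_i>\frac23\sum_iq^0_i\mu_i^{\rm cartel}.$$
*Consumer surplus is less than total profit, and less than $4/9$ of its value under marginal-cost pricing.*

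*(ii) If $\Omega$ is diagonal, then $\mu_i>\mu_i^{\rm Cournot}>\mu_i^{\rm Bertrand}$ for every $i$.*

*(iii) In a symmetric market, $\frac23\mu_i^{\rm cartel}<\mu_i<\mu_i^{\rm cartel}$, and every seller earns more than $8/9$ of her cartel profit.*

*The constants $2/3$, $4/9$ and $8/9$ are best possible, even with independent shocks.*

These are the constants of a Cournot duopoly with identical products. By these measures, any number of learning sellers compete less than two such duopolists do.

## 4. An Explicit Example

Let $B_{ii}=1$ and $B_{ij}=-\gamma/(N-1)$ for $i\ne j$. Here $\gamma\in(0,1)$ is the share of a seller's lost demand that goes to her rivals. Let $\Omega=\sigma^2I$, and let all $q_i^0$ be equal. The eigenvalues of $B$ are $b_1=1-\gamma$ and, with multiplicity $N-1$, $b_2=1+\gamma/(N-1)$.

### 4.1. Different Numbers of Sellers

For a common slope $u<2b_1$, equation (5) gives $\Sigma=\sigma^2u(2B-uI)^{-1}$. Condition (6) becomes
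$$\frac{u}{2b_1-u}+\frac{(N-1)u}{2b_2-u}=N .$$
Thus $u^*$ is the smaller root of $u^2-(2b_1+2b_2-1)u+2b_1b_2=0$, and
$$\lim_{N\to\infty}u^*=\min\{1,\;2(1-\gamma)\}. \tag{7}$$

Entry leads to the Bertrand outcome if $\gamma\le1/2$. If $\gamma>1/2$, markups stop falling at two thirds of the cartel level.

**Table 1.** Profit as a share of cartel profit, for $\gamma=3/4$.

| $N$ | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Bertrand | 0.640 | 0.640 | 0.640 | 0.640 | 0.640 |
| Cournot | 0.926 | 0.859 | 0.787 | 0.720 | 0.640 |
| Learning ($u^*$) | 0.982 | 0.965 | 0.945 | 0.923 | 0.889 |

### 4.2. Different Lengths of the Selling Season

Table 1 concerns the limit $S\to\infty$, which is approached slowly. The next result shows how $N$ and $S$ interact. Call a common slope $u$ a *rest point* if (4) equals $u$.

**Proposition 1.** *Rest points exist for all $N$ and $S$. If $N,S\to\infty$ with $\log N/\log S\to\nu\in(0,1)$, then every sequence of rest points converges to*
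$$\min\Big\{1,\;\frac{2(1-\gamma)}{1-\nu}\Big\}.$$

For $\gamma>1/2$, restoring Bertrand prices thus takes about $S^{2\gamma-1}$ sellers.

## 5. Extensions

### 5.1. Ordinary Least Squares

Pairing seasons makes the slope estimates evolve independently of the intercepts. It does not affect the possible limit.

**Proposition 2.** *In the setting of Theorem 2, replace $M_{i,k}/D_{i,k}$ in (2) by minus the ordinary least-squares slope of all of seller $i$'s demands on her prices. Almost surely on the event that all estimates converge, the limits are those of Theorem 2.*

### 5.2. Unit Demand, Stock-outs and Nonlinear Demand

We now place the seller of den Boer and Zwart (2015) in a market. Inventories are integers, prices lie in $[p_l,p_h]\subset(0,\infty)$, and sales $d_\tau$ lie in $\{0,1\}^N$. A seller without stock sells nothing. Given the past, the law of $d_\tau$ depends only on the set of sellers in stock and, continuously, on their prices.

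When all sellers are in stock, $d_\tau$ has a twice continuously differentiable mean $\lambda(p)$ and a continuous covariance $\Omega(p)\succ0$. We assume that $B(p)=-\partial\lambda/\partial p$ has an inverse with positive entries. It need not be symmetric. Multinomial logit demand with an outside option is an example.

Seller $i$ believes that she sells with probability $h(\beta_{i0}+\beta_{i1}p_i)$, where $\beta_i$ lies in a compact rectangle on which $\beta_{i1}<0$. On the relevant range, $h$ is three times continuously differentiable and log-concave, with $0<h<1$ and $h'>0$. Let $V(c,\tau)$ be the optimal revenue-to-go in her model. She orders a quantity $C_i$ that maximizes $V(C,S)-w_iC$ and follows the optimal dynamic programming policy.

The profile $(\beta_i,C_i)_{i\le N}$ is *self-confirming* if every seller's likelihood score has mean zero:
$$E\sum_{\tau=1}^S\mathbf 1_{c_{i,\tau}>0}\,\frac{h'}{h(1-h)}\binom{1}{p_{i,\tau}}(d_{i,\tau}-h)=0, \tag{8}$$
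where $h$ and $h'$ are evaluated at $\beta_{i0}+\beta_{i1}p_{i,\tau}$. Suppose the sellers update maximum likelihood estimates between seasons. If the orders converge and the estimates converge to interior points, then the strong law for bounded martingale differences shows that the limit almost surely satisfies (8).

**Theorem 4.** *Consider self-confirming profiles $(\beta^S,C^S)$ along a sequence $S\to\infty$, with $\beta^S\to\beta$. Suppose that for each $i$ the function $(p-w_i)h(\beta_{i0}+\beta_{i1}p)$ is maximized at some $p_i^\circ\in(p_l,p_h)$. Then the opening prices converge to $p^\circ$, $C^S/S\to\lambda(p^\circ)$, and*
$$\rho\left(\operatorname{diag}\Big(\frac{\lambda_i(p^\circ)}{p_i^\circ-w_i}\Big)B(p^\circ)^{-1}\right)\le2. \tag{9}$$

Inequality (9) is the analogue of $U\prec2B$, and it involves only the true demand function. At a symmetric outcome with market elasticity $\mathcal E$, it reads
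$$\frac{p^\circ-w}{p^\circ}\ge\frac1{2\mathcal E}.$$
A cartel sets this ratio to $1/\mathcal E$. In particular, symmetric Bertrand prices cannot be the limit if more than half of a seller's lost demand goes to her rivals.

### 5.3. Scope and Open Questions

Global convergence is proved for linear demand with the estimator (2). Proposition 2 and Theorem 4 only restrict the possible limits. We have not proved convergence in those settings, or the existence of self-confirming profiles in the setting of Theorem 4.

The high prices do not rest on threats, and a seller who knew the true model could profitably deviate. Markets that also contain informed or experimenting sellers remain to be studied.

# Proofs

Section EC.1 proves the theorems and propositions. It uses three lemmas, which are stated and proved in Section EC.2. We often use that $G$ is self-adjoint for the inner product $x^TB^{-1}y$, whose norm we denote by $|\cdot|_B$.

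## EC.1. Proofs of Main Theorems

### Proof of Theorem 1

The first claim in (i) is Lemma EC.1. If $\ell$ is a left eigenvector of $G$ for $g_1$, then (3) gives $\ell^TQ\ell=\varphi_S(g_1)\,\ell^T\Omega\ell$, with $\varphi_S$ as in Lemma EC.2. Part (i) of that lemma gives the second claim.

For (ii) we use the variable $\theta$, which ranges over the open convex set $\mathcal D=\{\theta:\Theta\succ\frac12B^{-1}\}$. Put $F_i(\theta)=\Omega_{ii}-\Sigma_{ii}$.

**Step 1: Monotonicity.** Take $\theta,\theta'\in\mathcal D$. Let $X$ and $X'$ be the stationary solutions of
$$dX=-(B\Theta-\tfrac12I)X\,dt+\Omega^{1/2}dZ,\qquad dX'=-(B\Theta'-\tfrac12I)X'\,dt+\Omega^{1/2}dZ,$$
driven by the same two-sided Brownian motion $Z$. By (5), their covariances are $\Sigma$ and $\Sigma'$.

The difference $\delta=X-X'$ is stationary and satisfies $\dot\delta=-B(\Theta X-\Theta'X')+\delta/2$. Hence
$$0=\tfrac{d}{dt}E[\delta^TB^{-1}\delta]=-2E[\delta^T(\Theta X-\Theta'X')]+E[\delta^TB^{-1}\delta].$$
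Since
$$2\delta_i(\theta_iX_i-\theta_i'X_i')=(\theta_i+\theta_i')\delta_i^2+(\theta_i-\theta_i')(X_i^2-X_i'^2),$$
we obtain
$$(\theta-\theta')^T\big(F(\theta)-F(\theta')\big)=E\big[\delta^T(\Theta+\Theta'-B^{-1})\delta\big]. \tag{EC.1}$$
The matrix on the right is positive definite.

Subtracting the two equations (5) gives
$$B(\Theta-\Theta')\Sigma'+\Sigma'(\Theta-\Theta')B=-(G-\tfrac12I)(\Sigma-\Sigma')-(\Sigma-\Sigma')(G-\tfrac12I)^T .$$
Multiply by $\Theta-\Theta'$ and take traces. The left side is at least $2\lambda_{\min}(B)\lambda_{\min}(\Sigma')|\theta-\theta'|^2$. On compact subsets of $\mathcal D$, therefore,
$$|\theta-\theta'|\le K\|\Sigma-\Sigma'\|\le K(E|\delta|^2)^{1/2}.$$
With (EC.1), this shows that on such subsets
$$(\theta-\theta')^T\big(F(\theta)-F(\theta')\big)\ge|\theta-\theta'|^2/K. \tag{EC.2}$$
In particular, $F$ has at most one zero.

**Step 2: Existence.** Multiplying (5) by $B^{-1}$ and taking traces gives
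$$2\operatorname{tr}(\Theta\Sigma)=\operatorname{tr}(B^{-1}\Sigma)+\operatorname{tr}(B^{-1}\Omega).$$
Fix $\theta^0\in\mathcal D$. Then
$$(\theta-\theta^0)^TF(\theta)=\sum_i\Omega_{ii}(\theta_i-\theta_i^0)-\tfrac12\operatorname{tr}(B^{-1}\Omega)+\operatorname{tr}\big((\Theta^0-\tfrac12B^{-1})\Sigma\big).$$
This tends to $+\infty$ as $|\theta|\to\infty$ in $\mathcal D$. It does so as $\theta$ approaches $\partial\mathcal D$ too: there $g_1\downarrow1/2$, and a unit left eigenvector $\ell$ satisfies $\ell^T\Sigma\ell=\ell^T\Omega\ell/(2g_1-1)$.

Thus $\mathcal A=\{\theta\in\mathcal D:(\theta-\theta^0)^TF(\theta)\le0\}$ is compact. Choose a compact convex $\mathcal C\subset\mathcal D$ whose interior contains $\mathcal A$. By Brouwer's theorem, $\theta\mapsto\operatorname{proj}_{\mathcal C}(\theta-F(\theta))$ has a fixed point $\theta^*$. It satisfies $(\theta-\theta^*)^TF(\theta^*)\ge0$ for all $\theta\in\mathcal C$. Taking $\theta=\theta^0$ shows that $\theta^*\in\mathcal A$. So $\theta^*$ is interior to $\mathcal C$, and $F(\theta^*)=0$. □

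### Proof of Theorem 2

Write $z=(M_i,D_i)_{i\le N}$ and $u_i(z)=\operatorname{proj}_{[u_l,u_h]}(M_i/D_i)$. Define
$$f_S(u)=\frac1{L_S}\big(\theta_i(GQ)_{ii},\,\theta_i^2Q_{ii}\big)_{i\le N},\qquad f_\infty(u)=\big(\theta_i(G\Sigma)_{ii},\,\theta_i^2\Sigma_{ii}\big)_{i\le N},$$
and put $z^*=f_\infty(u^*)$. By (5) and (6), $u(z^*)=u^*$.

**Step 1: Reduction to a differential equation.** Fix $S$. Within a round, (3) gives
$$\Delta c_{\tau-1}=(I-G/\tau)\Delta c_\tau-\Delta\varepsilon_\tau,\qquad \Delta c_S=0 .$$
Moreover, $\Delta p_\tau=-\Theta\Delta c_\tau/\tau$ and $\Delta d_\tau=G\Delta c_\tau/\tau+\Delta\varepsilon_\tau$. The contribution of round $j$ to $kz_k$ is therefore bounded and has conditional mean $f_S(u_{j-1})$. By the strong law for martingale differences,
$$z_k=\frac1k\sum_{j\le k}f_S(u_{j-1})+o(1)\quad\text{a.s.}$$
Since $Q_{ii}\ge\Omega_{ii}$, each $D_{i,k}$ is eventually bounded away from zero. Also $z_k-z_{k-1}=O(1/k)$.

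Suppose $z_{k_n}$ converges. By the Arzelà–Ascoli theorem, a subsequence of the functions $t\mapsto z_{\lfloor k_ne^t\rfloor}$ converges locally uniformly on $\mathbb R$. The limit is continuous, has $D>0$, and satisfies
$$z(t)=\int_0^\infty e^{-r}f_S\big(u(z(t-r))\big)\,dr,\qquad t\in\mathbb R. \tag{EC.3}$$
Call such a function an *$S$-orbit*. It is a bounded solution of $\dot z=f_S(u(z))-z$ on all of $\mathbb R$. We have shown that $S$-orbits exist and that every limit point of $z_k$ lies on one. Steps 2–4 show that for large $S$ there is only one, and that it is constant.

**Step 2: Orbits stay inside $\mathcal U$.** Take $\eta$ as in Lemma EC.2(ii), so small that $g_1(u^*)>\frac12+\eta$. Put
$$\mathcal K=\{u\in[u_l,u_h]^N:g_1\ge\tfrac12+\eta\}.$$
This set contains $(u_l,\dots,u_l)$. We claim that, for large $S$, every $S$-orbit has $u(z(t))\in\mathcal K$ for all $t$.

The ratio $v_i=M_i/D_i$ satisfies
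$$\dot v_i=\frac{\theta_i^2Q_{ii}}{L_SD_i}\Big(u_i\frac{(GQ)_{ii}}{Q_{ii}}-v_i\Big).$$
The first factor is at least some $c_S>0$. If $u\notin\mathcal K$ and $v_i\ge u_l$, then $u_i\le v_i$, and Lemma EC.2(ii) gives $\dot v_i\le-c_Sv_i/4$. Outside $\mathcal K$, therefore, every $u_i$ is nonincreasing in time, and $g_1$ is nondecreasing.

Suppose $u(z(t_0))\notin\mathcal K$. Then the orbit was outside $\mathcal K$ at all earlier times. Some $v_i(t_0)$ exceeds $u_l$, so $v_i(t)\to\infty$ as $t\to-\infty$. This is impossible, since $M_i$ is bounded and $D_i$ is bounded away from zero.

**Step 3: The limiting equation has only one orbit.** Let $z$ solve (EC.3) with $f_\infty$ in place of $f_S$, and with $u(z(t))\in\mathcal K$ for all $t$. We show that $z\equiv z^*$.

Consider the explained sum of squares
$$W_i=\max_{x\in[u_l,u_h]}(2xM_i-x^2D_i)=2u_iM_i-u_i^2D_i .$$
The maximizer is unique, so the envelope theorem and (5) give
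$$\dot W_i=2(G\Sigma)_{ii}-\Sigma_{ii}-W_i=\Omega_{ii}-W_i .$$
As $W_i$ is bounded on $\mathbb R$, we have $W_i\equiv\Omega_{ii}$.

The difference $\Omega_{ii}-u_i^2D_i=2u_i(M_i-u_iD_i)$ is zero if $u_l<u_i<u_h$, nonnegative if $u_i=u_h$, and nonpositive if $u_i=u_l$. Consequently
$$\theta_i=\vartheta_i(D_i),\qquad \vartheta_i(x):=\operatorname{proj}_{[1/u_h,\,1/u_l]}\sqrt{x/\Omega_{ii}},$$
and $(\theta_i-\theta_i^*)(D_i/\theta_i^2-\Omega_{ii})\ge0$. Define
$$\mathcal L=\sum_i\int_{D_i^*}^{D_i}\frac{\vartheta_i(x)-\theta_i^*}{\vartheta_i(x)^2}\,dx .$$
This function is nonnegative and vanishes only at $D=D^*$. Using $\dot D_i=\theta_i^2\Sigma_{ii}-D_i$ and (EC.2),
$$\dot{\mathcal L}=\sum_i(\theta_i-\theta_i^*)\Big(\Sigma_{ii}-\frac{D_i}{\theta_i^2}\Big)\le-(\theta-\theta^*)^TF(\theta)\le-|\theta-\theta^*|^2/K .$$

Because $\mathcal L$ is bounded, there are times $t_n\to-\infty$ with $\theta(t_n)\to\theta^*$. Since $u^*$ is interior, $D(t_n)\to D^*$ and $\mathcal L(t_n)\to0$. As $\mathcal L$ is nonincreasing, $\mathcal L\equiv0$. Hence $D\equiv D^*$, $u\equiv u^*$ and $z\equiv z^*$.

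**Step 4: Large finite $S$.** By Lemma EC.1, $f_S-f_\infty$ and its derivative are $O(1/L_S)$ on $\mathcal K$.

Any ball around $z^*$ contains all $S$-orbits once $S$ is large. Otherwise, after shifting time, there would be $S_n$-orbits with $S_n\to\infty$ and $z(0)$ outside the ball. By Step 2 and (EC.3), these orbits are uniformly bounded and Lipschitz, with $D$ uniformly positive. A locally uniform limit would contradict Step 3.

Near $z^*$ the projection is inactive, and $(W_i,\theta_i)=(M_i^2/D_i,\,D_i/M_i)$ are smooth coordinates. In these coordinates the limiting equation is
$$\dot W_i=\Omega_{ii}-W_i,\qquad \dot\theta_i=-\frac{\theta_i}{2W_i}F_i(\theta).$$
By (EC.2), $\nabla F(\theta^*)$ has a positive definite symmetric part. The Jacobian $J$ of $f_\infty(u(z))-z$ at $z^*$ therefore has all eigenvalues in the open left half-plane.

Choose $R\succ0$ with $RJ+J^TR=-I$. On a small ball around $z^*$, and for large $S$, the Jacobian $J_S$ of $f_S(u(z))-z$ satisfies $RJ_S+J_S^TR\prec-\frac12I$. The $R$-distance between two solutions in this ball decays exponentially. Two solutions that stay in the ball for all $t\in\mathbb R$ must then coincide.

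So there is only one $S$-orbit. It equals its own time shifts and is thus a constant $z^S$. Since $J$ is invertible, $z^S-z^*=O(1/L_S)$. Put $u^S=u(z^S)$. By Step 1, $u_k\to u^S$ almost surely.

**Step 5: Quantities and prices.** Consider round $k+1$, and let $\bar\varepsilon_k$ be the average past shock, which tends to zero almost surely. We have $\alpha=\bar d_k+U\bar p_k$ and $\bar d_k=a-B\bar p_k+\bar\varepsilon_k$. Thus (3) becomes
$$c_{\tau-1}-(\tau-1)\bar d_k=(I-G/\tau)(c_\tau-\tau\bar d_k)-\varepsilon_\tau+\bar\varepsilon_k. \tag{EC.4}$$
Let $q$ be the current order per period, and let $\Pi=\prod_{\tau=1}^S(I-G/\tau)$. Average demand in a season is $(c_S-c_0)/S$. So the average demand in the round is
$$\bar d_k+(I-\Pi)(q-\bar d_k)+\zeta_{k+1}+O(|\bar\varepsilon_k|), \tag{EC.5}$$
where the $\zeta_k$ are bounded martingale differences. The ordering rule and (1) give
$$q-\bar d_k=-\tfrac12(I+G^{-1})\big(\bar d_k-q(u_k)\big)+O(|\bar\varepsilon_k|). \tag{EC.6}$$

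By Lemma EC.2(i), we may enlarge $S_0$ so that $|\Pi|_B\le\frac12$ on $[u_l,u_h]^N$. Then $A_k=\frac12(I-\Pi)(I+G^{-1})$ is self-adjoint for $|\cdot|_B$, with eigenvalues in $[\frac14,K]$. The error $x_k=\bar d_k-q(u^S)$ satisfies
$$x_{k+1}=\Big(I-\frac{A_k}{k+1}\Big)x_k+\frac{\zeta_{k+1}+o(1)}{k+1}.$$
The series $\sum_j\zeta_j/j$ converges almost surely. For large $k$, the vector $\tilde x_k=x_k+\sum_{j>k}\zeta_j/j$ therefore satisfies
$$|\tilde x_{k+1}|_B\le\Big(1-\frac1{4(k+1)}\Big)|\tilde x_k|_B+o(1/k).$$
Hence $\bar d_k\to q(u^S)$, and $q\to q(u^S)$ by (EC.6). The opening price $w+\Theta q$ and the average price $B^{-1}(a-\bar d_k+\bar\varepsilon_k)$ both converge to $w+\mu(u^S)$. □

### Proof of Theorem 3

All inequalities are strict and $u^S\to u^*$, so it suffices to treat $u=u^*$.

(i) From $U\prec2B$ we get $(B+U)^{-1}\succ\frac13B^{-1}$, which is the markup bound. Total profit is $q^TU^{-1}q>\frac12q^TB^{-1}q$.

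The matrix $A=B^{-1/2}UB^{-1/2}$ has eigenvalues in $(0,2)$, and $B^{-1/2}q=A(I+A)^{-1}B^{-1/2}q^0$. Hence $|q|_B<\frac23|q^0|_B$, which is the bound on consumer surplus.

(ii) In terms of $Y=\Theta\Sigma\Theta$, equation (5) reads
$$BYB=\Omega+(B-U)Y(B-U).$$
Thus $Y-B^{-1}\Omega B^{-1}$ is positive semidefinite. By (6),
$$\theta_i^2\Omega_{ii}=Y_{ii}\ge\sum_j(B^{-1})_{ij}^2\,\Omega_{jj}>(B^{-1})_{ii}^2\,\Omega_{ii}.$$
So $u_i^*<1/(B^{-1})_{ii}<B_{ii}$, where the last inequality follows from the Schur complement formula and irreducibility.

For any positive $u,u'$,
$$\mu(u)-\mu(u')=(B+U)^{-1}(U'-U)\mu(u').$$
Both $(B+U)^{-1}$ and $\mu(u')$ have positive entries. Lowering all perceived slopes therefore raises every markup.

(iii) By uniqueness, all $u_i^*$ equal one number $u$. The vector of ones is an eigenvector of $B$. By the Perron–Frobenius theorem applied to $B^{-1}$, its eigenvalue $b_1$ is the smallest one and is simple.

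Equations (5) and (6) give $\operatorname{tr}(B\Sigma)=u\operatorname{tr}\Sigma$, so $u>b_1$. Hence $x=u/b_1$ lies in $(1,2)$. Relative to the cartel, the markup is $2/(1+x)\in(\frac23,1)$ and the profit is $4x/(1+x)^2>\frac89$.

In the same notation, consumer surplus is the fraction $x^2/(1+x)^2$ of its marginal-cost value. By (7), $x\to2$ as $N\to\infty$ when $\gamma>1/2$. So none of the three constants can be improved. □

### Proof of Proposition 1

For a common slope, $Q=\sigma^2\varphi_S(G)$. With $g_1=b_1/u$ and $g_2=b_2/u$, the condition for a rest point is
$$(1-g_1)\varphi_S(g_1)=(N-1)(g_2-1)\varphi_S(g_2).$$
It has a solution by the intermediate value theorem, and all solutions lie in $(b_1,b_2)$.

Pass to a subsequence on which $g_1\to g$. Since $u<b_2\to1$, we have $g\ge1-\gamma$. By Lemma EC.2(i), $\varphi_S(g_1)=S^{(1-2g)^++o(1)}$ and $\varphi_S(g_2)=S^{o(1)}$.

If $g<(1-\nu)/2$, the left side has larger order than the right. If $g>\max\{1-\gamma,(1-\nu)/2\}$, then $g_2-1$ stays away from zero, and the right side has larger order than the left. Hence $g=\max\{1-\gamma,(1-\nu)/2\}$, and $u\to(1-\gamma)/g$. □

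### Proof of Proposition 2

Work on the event that the estimates converge. The averages of $p_i$, $d_i$, $p_i^2$ and $p_id_i$ then converge almost surely to their expected season averages at the limiting estimates. This follows from the martingale strong law, after stopping when $|\alpha_k|$ first exceeds an arbitrary level.

Let $\bar p$, $\bar d$, $q$ and $u$ be the limits. Taking expectations in (EC.5) at these values gives $(I-\Pi)(q-\bar d)=0$. So $q=\bar d$, and $\bar d=q(u)$ by (EC.6). By (EC.4), $Ec_\tau=\tau\bar d$, so mean prices and demands are constant over the season.

The pooled price variance is therefore $\theta_i^2Q_{ii}/S$, and the pooled covariance of price and demand is $-\theta_i(GQ)_{ii}/S$. Thus $u=u(f_S(u))$, and $f_S(u)$ is a constant $S$-orbit. By Step 4 in the proof of Theorem 2, $u=u^S$. □

### Proof of Theorem 4

We use the notation of Lemma EC.3. Step 1 shows that the score equation bounds a seller's dispersion, whatever her rivals do. Step 3 shows that a violation of (9) would force a larger dispersion.

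**Step 1: Self-confirming profiles have little dispersion.** Fix a seller and drop her index. Put $\kappa=h(\beta_0+\beta_1p^\circ)$. At the limit parameter, $r'(\kappa)=w>0$, so $y_l<\kappa<y_0$.

Optimality of the order gives $m(C+1,S+1)\le w\le m(C,S+1)$. By Lemma EC.3, $k:=C/S\to\kappa$, and the opening price tends to $p^\circ$.

From now on we use the parameter $\beta^S$. Write $x_\tau=c_\tau/\tau$ and $y_\tau=y(c_\tau,\tau)$, and let $[x]$ be the projection of $x$ onto $[y_l,y_0]$. Define
$$\chi(y)=\frac{h'(h^{-1}(y))}{y(1-y)}\big(p(k)-p(y)\big),\qquad \Lambda(x)=\int_k^x\chi([v])\,dv .$$
The function $\chi$ is Lipschitz, and $\chi(y)/(y-k)\ge1/K$. Hence
$$\Lambda(x)\ge\Lambda([x])\ge\min\{|x-k|^2,1\}/K .$$
A linear combination of the two equations in (8) gives
$$E\sum_\tau\mathbf 1_{c_\tau>0}\,\chi(y_\tau)(d_\tau-y_\tau)=0. \tag{EC.7}$$

For $\tau\ge2$ we have $x_{\tau-1}=x_\tau+(x_\tau-d_\tau)/(\tau-1)$. The function $\Lambda$ is affine on either side of $[y_l,y_0]$, so Taylor's formula gives
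$$\tau\Lambda(x_\tau)-(\tau-1)\Lambda(x_{\tau-1})=\Lambda([x_\tau])+\chi([x_\tau])(d_\tau-[x_\tau])+O(1/\tau). \tag{EC.8}$$
The error is uniform: if $x_\tau\ge1$, both points lie in the affine part and there is no error. The left sides sum to $-\Lambda(x_1)\le0$.

If $c_\tau=0$, the first two terms on the right of (EC.8) add up to $\Lambda(0)\ge\Lambda([0])$. If $c_\tau>0$, replace $[x_\tau]$ by $y_\tau$ in the second term, at a cost of at most $K|y_\tau-[x_\tau]|$.

To bound this cost, let $\mathcal J$ be the limiting interval $[y_l,y_0]$ shortened by $\delta$ at both ends.

* If $x_\tau\in\mathcal J$, the cost is $O(\log\tau/\tau)$ by Lemma EC.3.
* If $x_\tau\notin\mathcal J$, monotonicity in $c$ gives $|y_\tau-[x_\tau]|\le3\delta$ for large $\tau$ and $S$. For small $\delta$ the cost is then at most $\Lambda([x_\tau])/2$.

The finitely many small $\tau$ contribute $O(1)$. Now sum (EC.8), take expectations, and use (EC.7). For the vector $e_\tau=c_\tau-\tau k$ of all sellers' inventory imbalances, we obtain
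$$\sum_{\tau=1}^SE\min\{|e_\tau/\tau|^2,1\}\le K\log^2S. \tag{EC.9}$$

**Step 2: Linearization.** Let $G^S$ be the Jacobian at $k$ of the map $y\mapsto\lambda(p_1(y_1),\dots,p_N(y_N))$, and put $\xi=\lambda(p(k))-k$. By each seller's first-order condition at $p_i^\circ$,
$$G^S\to B(p^\circ)U^{-1},\qquad u_i=\kappa_i/(p_i^\circ-w_i).$$
Let $\varepsilon_\tau$ be $d_\tau$ minus its conditional mean, and define $\omega_\tau$ by
$$e_{\tau-1}=(I-G^S/\tau)e_\tau-\xi-\varepsilon_\tau-\omega_\tau,\qquad e_S=0. \tag{EC.10}$$
If $|e_\tau/\tau|$ is below a small constant, then all sellers are in stock, and Lemma EC.3 gives
$$|\omega_\tau|\le K\big(|e_\tau/\tau|^2+\log(1+\tau)/\tau\big).$$
Otherwise $|\omega_\tau|\le KS/\tau$. By (EC.9),
$$\sum_{\tau\ge S^{3/4}}E|\omega_\tau|\le KS^{1/4}\log^2S. \tag{EC.11}$$

For $\tau\ge S/2$, the ratio $e_\tau/\tau$ is bounded. So (EC.9)–(EC.11) and the Cauchy–Schwarz inequality give $Ee_\tau=-(S-\tau)\xi+o(S)$. By (EC.9), some $\tau\in[S/2,3S/4]$ has $E|e_\tau|=o(S)$. Therefore $\xi\to0$, that is, $\kappa=\lambda(p^\circ)$.

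**Step 3: Instability.** Suppose (9) fails. By the Perron–Frobenius theorem, $B(p^\circ)U^{-1}$ has a simple eigenvalue $g\in(0,\frac12)$. So $G^S$ has a real eigenvalue $g^S\to g$, with a unit left eigenvector $\ell^S\to\ell$.

Take any integers $\tau=\tau(S)\in[S^{3/4},2S^{3/4}]$, and put
$$\pi_r=\prod_{j=\tau+1}^{r-1}(1-g^S/j)\in(0,1],\qquad s^2=\sum_{r=\tau+1}^S\pi_r^2 .$$
By Lemma EC.2(i),
$$\tau(S/\tau)^{1-2g^S}/K\le s^2\le S .$$
In particular, $s\ge S^{3/8}/K$. By (EC.10) and (EC.11),
$$\frac{(\ell^S)^Te_\tau}{s}=(\text{a deterministic number})-\frac1s\sum_{r=\tau+1}^S\pi_r(\ell^S)^T\varepsilon_r+o_P(1).$$

We use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1). If the increments of a martingale array are bounded by constants tending to zero, and their conditional variances sum in probability to a constant $v$, then the sum converges in law to $\mathcal N(0,v)$.

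Here the increments are $O(1/s)$. For each $\delta>0$, (EC.9) bounds the expected number of periods with $|e_r/r|>\delta$ by $O(\log^2S)=o(s^2)$. In the other periods $r>\tau$, all sellers are in stock and prices are close to $p^\circ$. The conditional variances therefore sum in probability to $\ell^T\Omega(p^\circ)\ell>0$.

The limit law has no atoms, and the sequence $\tau(S)$ was arbitrary. So, whatever the deterministic shift, $P(|e_\tau|\ge s/K)\ge\frac12$ for all $\tau\in[S^{3/4},2S^{3/4}]$ and all large $S$. Since $s/\tau\to0$, these periods contribute at least $S^{(1-2g^S)/4}/K$ to the sum in (EC.9). This contradiction proves (9). □

## EC.2. Auxiliary Lemmas

**Lemma EC.1.** *On each compact subset of $\mathcal U$, the matrix $Q_S-L_S\Sigma$ and its first derivatives in $u$ are bounded uniformly in $S$.*

For $g\ge0$ and $1\le\tau<r$, define
$$\pi_{\tau,r}(g)=\prod_{j=\tau+1}^{r-1}\Big(1-\frac gj\Big),\qquad \varphi_S(g)=\sum_{1\le\tau<r\le S}\frac{\pi_{\tau,r}(g)^2}{\tau^2}.$$

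**Lemma EC.2.**

*(i) Uniformly for bounded $g$, we have $|\pi_{\tau,r}(g)|\le K(\tau/r)^g$ and $\varphi_S(g)=S^{(1-2g)^++o(1)}$. If $g\le1$, then also $\pi_{\tau,r}(g)\ge(\tau/r)^g/K$.*

*(ii) For each sufficiently small $\eta>0$ and all sufficiently large $S$, every $u\in[u_l,u_h]^N$ with $g_1\le\frac12+\eta$ satisfies $(GQ)_{ii}\le\frac34Q_{ii}$ for all $i$.*

The last lemma concerns one seller of Section 5.2. Her predicted sale probability $y$ ranges over an interval $[y_l,y_h]\subset(0,1)$. Let $p(y)$ be the corresponding price, and let $r(y)=yp(y)$. Log-concavity of $h$ gives
$$r''=\frac{2-hh''/h'^2}{\beta_1h'}<0 .$$
Let $H(m)=\max_y\{r(y)-my\}$, with maximizer $Y(m)$. Then $H'=-Y$, and $Y$ is nonincreasing and Lipschitz. Put $y_0=Y(0)$.

For $c\ge1$, define the marginal value $m(c,\tau)=V(c,\tau-1)-V(c-1,\tau-1)$, and set $m(0,\tau)=p_h$. In a state with $c\ge1$, the optimal policy chooses $y(c,\tau)=Y(m(c,\tau))$.

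**Lemma EC.3.** *The marginal value lies in $[0,p_h]$ and is nonincreasing in $c$. Hence $y(c,\tau)$ lies in $[y_l,y_0]$ and is nondecreasing in $c$. If $c/\tau$ lies in a compact interval $\mathcal J\subset(y_l,y_0)$, then*
$$|m(c,\tau)-r'(c/\tau)|+|y(c,\tau)-c/\tau|\le K\log(1+\tau)/\tau,$$
*where $K$ is locally uniform in $\beta$.*

### Proof of Lemma EC.1

By (3), $P_\tau=\operatorname{Cov}(c_\tau)$ satisfies $P_S=0$ and
$$P_{\tau-1}=(I-G/\tau)P_\tau(I-G/\tau)^T+\Omega .$$
Dividing by $\tau$ and summing gives
$$GQ+QG^T-Q=L_S\Omega-P_0+\sum_{\tau=1}^S\Big(\frac{GP_\tau G^T}{\tau^3}-\frac{P_\tau}{\tau^2(\tau+1)}\Big). \tag{EC.12}$$
All terms are polynomials in $\theta$, so the identity also holds for complex $\theta$.

On the given compact set, $g_1\ge\frac12+2\eta$ for some $\eta>0$. On a small complex neighborhood of it, therefore, $|I-G/j|_B\le1-(\frac12+\eta)/j$ for all large $j$. It follows that
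$$\|P_\tau\|\le K\sum_{r>\tau}\Big(\frac{\tau+1}{r}\Big)^{1+2\eta}\le K(\tau+1).$$
The right side of (EC.12) is thus $L_S\Omega+O(1)$. On this neighborhood the map $X\mapsto GX+XG^T-X$ has a bounded inverse that is holomorphic in $\theta$. Hence $Q_S-L_S\Sigma=O(1)$ there, and Cauchy's estimates bound the derivatives. □

### Proof of Lemma EC.2

(i) The bounds on $\pi_{\tau,r}$ follow from $\log(1-g/j)=-g/j+O(j^{-2})$ for $j\ge2g$. The finitely many other factors are bounded, and there are none if $g\le1$. Put
$$\psi_S(g)=\sum_{1\le\tau<r\le S}\frac1{\tau r}\Big(\frac r\tau\Big)^{1-2g}.$$
Then $1\le\varphi_S(g)\le K\psi_S(g)\le KS^{(1-2g)^+}L_S^2$. For $g\le1$, the terms with $\tau=1$ give $\varphi_S(g)\ge\psi_S(g)/K\ge S^{1-2g}/K$. This proves (i).

(ii) Let $v_1,\dots,v_N$ be eigenvectors of $G$, orthonormal for $|\cdot|_B$. The matrix $G^{-1}=UB^{-1}$ has positive entries. By the Perron–Frobenius theorem and compactness, there is a $\delta>0$ such that, on $[u_l,u_h]^N$, we have $g_2\ge g_1+\delta$ and all entries of $v_1$ are at least $\delta$.

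Expand $x_\tau=(c_\tau-Ec_\tau)/\tau$ as $\sum_nx^{(n)}_\tau v_n$. For scalar processes put $\|x\|^2=\sum_\tau Ex_\tau^2$. By (3),
$$\|x^{(n)}\|^2=\varphi_S(g_n)\;v_n^TB^{-1}\Omega B^{-1}v_n ,$$
and the last factor lies in $[1/K,K]$.

The function $\psi_S$ is decreasing and log-convex, being a positive combination of decreasing exponentials. For $g>\frac12$, summing first over $\tau$ shows that $\psi_S(g)/L_S\to1/(2g-1)$. Thus, for $n\ge2$ and $g_1\le\frac12+\eta\le1$,
$$\frac{\|x^{(n)}\|^2}{\|x^{(1)}\|^2}\le K\frac{\psi_S(g_1+\delta)}{\psi_S(g_1)}\le K\frac{\psi_S(\frac12+\eta+\delta)}{\psi_S(\frac12+\eta)}\;\longrightarrow\;\frac{K\eta}{\eta+\delta},$$
where $K$ does not depend on $\eta$.

For large $S$, the processes $x_i$ and $(Gx)_i$ therefore equal $v_{1,i}x^{(1)}$ and $g_1v_{1,i}x^{(1)}$, up to errors of norm $O(\sqrt\eta)\|x^{(1)}\|$. Hence $(GQ)_{ii}/Q_{ii}=g_1+O(\sqrt\eta)$, which is at most $\frac34$ for small $\eta$. □

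### Proof of Lemma EC.3

Since $H(p_h)=0$, the Bellman equation reads $V(c,\tau)-V(c,\tau-1)=H(m(c,\tau))$ for all $c\ge0$. Thus, for $c\ge1$,
$$m(c,\tau+1)=T\big(m(c,\tau),m(c-1,\tau)\big),\qquad T(m,m'):=m+H(m)-H(m').$$
The map $T$ is nondecreasing in both arguments, and $T(m,m)=m$. Induction on $\tau$ gives $0\le m(c+1,\tau)\le m(c,\tau)\le p_h$, and $m(c,\tau)=0$ for $c\ge\tau$.

We compare $m$ with two barriers. On $(y_l,y_0)$ we have $0<r'<p_h$. So there are twice continuously differentiable functions $R_\pm$ on $\mathbb R$, with negative derivatives, that equal $r'$ near $\mathcal J$ and satisfy
$$R_+>0,\qquad R_+(y_l)>p_h,\qquad R_+\ge r'\ \text{on }[y_l,y_h],$$
$$R_-(0)<p_h,\qquad R_-(y_0)<0,\qquad R_-\le r'\ \text{on }[y_l,y_0].$$
They can be chosen so that $R_\pm'$, $1/R_\pm'$ and $R_\pm''$ are bounded on $[-1,2]$, locally uniformly in $\beta$. Note that $Y(R_+(x))\le x$ for $x\ge y_l$, and $Y(R_-(x))\ge x$ for $x\le y_0$.

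Let $n$ be a large integer, and put $s_\tau=n(1+\sum_{j<\tau}1/j)$. We claim that
$$R_-\Big(\frac{c+s_\tau}{\tau}\Big)\le m(c,\tau)\le R_+\Big(\frac{c-s_\tau}{\tau}\Big)\qquad(c\ge0,\ \tau\ge1). \tag{EC.13}$$
This implies the lemma, because $s_\tau=O(\log(1+\tau))$.

For $\tau\le n$, the lower barrier is negative. The upper barrier is positive, and it exceeds $p_h$ unless $c\ge\tau$. So (EC.13) holds. Now assume it for some $\tau\ge n$. In what follows, the constants do not depend on $n$.

*Upper bound.* Put
$$x=\frac{c-s_\tau}{\tau},\qquad x'=\frac{c-s_{\tau+1}}{\tau+1}=x-\frac{x+n/\tau}{\tau+1}.$$
The bound at $\tau+1$ is immediate if $x'\le y_l$ or $c>\tau$. Otherwise $c\ge1$ and $y_l<x<1$. By Taylor's formula,
$$R_+(x')-T\big(R_+(x),R_+(x-\tfrac1\tau)\big)=|R_+'(x)|\Big(\frac{x+n/\tau}{\tau+1}-\frac{Y(R_+(x))}{\tau}\Big)+O(\tau^{-2}).$$
Since $Y(R_+(x))\le x$, this is at least $(n/K-K)/\tau^2$, which is positive for large $n$. Monotonicity of $T$ gives $m(c,\tau+1)\le R_+(x')$.

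*Lower bound.* Put
$$x=\frac{c+s_\tau}{\tau},\qquad x'=\frac{c+s_{\tau+1}}{\tau+1}=x-\frac{x-n/\tau}{\tau+1}.$$
The bound at $\tau+1$ is immediate if $c=0$ or $x'\ge y_0$. Otherwise $0<x<2$ and $|x-x'|\le2/\tau$, so $Y(R_-(x))\ge x-K/\tau$. Hence
$$T\big(R_-(x),R_-(x-\tfrac1\tau)\big)-R_-(x')=|R_-'(x)|\Big(\frac{Y(R_-(x))}{\tau}-\frac{x-n/\tau}{\tau+1}\Big)+O(\tau^{-2})\ge\frac{n/K-K}{\tau^2}.$$
For large $n$ this gives $m(c,\tau+1)\ge R_-(x')$, which completes the induction. □
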